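\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\mO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title{Nonsmooth Log-Concave Integration:\\ Variance Reduction and Near-Optimal Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marginal likelihoods and volumes are integrals of log-concave functions whose potentials are often nonsmooth, or accessible only through mini-batches. We study the estimation of $Z=\E_{y\sim N(0,I_d)}[e^{-V(y)}]$ to relative accuracy $\epsilon$, where $V$ is convex and $G$-Lipschitz. In high dimension, annealing with existing samplers takes $\tO(G^4\epsilon^{-2})$ queries. We design a variance reduced shear transport (VRST) algorithm that takes $\tO(G^2\epsilon^{-2})$ stochastic subgradients and a single function value, with no dependence on $d$. We prove that this is optimal up to logarithmic factors, even among algorithms with exact values and subgradients. As a consequence, the Gaussian volume of a convex set containing the unit ball can be computed with $\tO(d^2\epsilon^{-2})$ separation queries, and the volume of a nearly isotropic convex body with $\tO(d^{5/2}\epsilon^{-2})$. The best earlier bounds we know of are cubic in $d$. For a smooth and strongly convex potential with $n$ components and condition number $\kappa$, the cost is $\tO(n+\kappa^2d\epsilon^{-2})$, so the data size and the dimension add rather than multiply. The analysis lets each step be very inaccurate and controls only the errors accumulated over the run.
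\end{abstract}

\section{Introduction}

Integration of log-concave functions underlies Bayesian model selection, free energy calculation and volume computation \citep{dfk,lv,neal}. With $\gamma=N(0,I_d)$, we consider the problem of estimating
\begin{equation}\label{eq:problem}
Z=\int_{\R^d} e^{-V(y)}\,\gamma(dy),\qquad
V(y)=\begin{cases}\E[F(y;\xi)]&\text{(expectation form)},\\ \frac1n\sum_{i=1}^nF(y;\xi_i)&\text{(finite-sum form)},\end{cases}
\end{equation}
where $V$ is convex. Every strongly log-concave integral has this form after rescaling.

Our focus is the nonsmooth case, in which $V$ is only $G$-Lipschitz and the algorithm sees noisy subgradients. This covers posteriors with hinge losses or $\ell_1$ penalties. It also covers convex sets given by a separation oracle, for which $V$ penalizes leaving the set.

The standard approach is annealing, whose cost is the number of samples times the cost of a sample. Along the path $e^{-\beta V}\gamma$, $0\le\beta\le1$, the variance of $V$ is at most $G^2$, so $\mO(G^2\epsilon^{-2})$ samples suffice. The sampler of \citet{gopi} takes $\tO(G^2)$ queries per sample, for a total of $\tO(G^4\epsilon^{-2})$. The same product appears in the Gaussian volume algorithm of \citet{cv14,cv18}, which spends $\tO(d^2)$ queries on each of $\tO(d\epsilon^{-2})$ samples.

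Noise is a further obstacle. \citet{zhang} showed that a natural mini-batch version of annealed importance sampling fails to converge even for Bayesian linear regression. They concluded that estimating marginal likelihoods from stochastic gradients may call for new ideas. This leads to the following question.
\begin{itemize}
\item \emph{What is the query complexity of nonsmooth log-concave integration? Must one pay for an accurate sample many times over, and does subgradient noise make the problem harder?}
\end{itemize}
We determine the dimension-free complexity up to logarithmic factors. At constant accuracy, the whole integral costs about as much as one run of the sampler above. Noise costs nothing further, provided that $V$ can be evaluated once.

\begin{table}[t]
\centering\small
\caption{Query complexity of log-concave integration}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
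\hline
Problem & Method & Oracle & Complexity\\ \hline\hline
$G$-Lipschitz $V$ & Annealing with \citet{gopi}$^*$ & values & $\tO(\min\{d,G^2\}G^2\epsilon^{-2})$\\
 & \textbf{VRST} (Theorem \ref{thm:main}) & noisy subgradients$^\dagger$ & $\tO(G^2\epsilon^{-2})$\\
 & \textbf{Lower bound} (Theorem \ref{thm:lower}) & exact first-order & $\widetilde\Omega(G^2\epsilon^{-2})$\\ \hline
Gaussian volume & \citet{cv18} & membership & $\tO(d^3\epsilon^{-2})$\\
 & \textbf{VRST} (Theorem \ref{thm:volume}) & separation & $\tO(d^2\epsilon^{-2})$\\ \hline
Isotropic volume & \citet{cv18} & membership & $\tO(d^3\epsilon^{-2})$\\
 & \textbf{VRST} (Theorem \ref{thm:volume}) & separation & $\tO(d^{5/2}\epsilon^{-2})$\\ \hline
Smooth finite sum, & \citet{ge} & components & $\tO(nd^{4/3}\epsilon^{-2})$\\
$\kappa=\mO(1)$ & Annealing with \citet{guo26}$^*$ & components & $nd^{1+o(1)}\epsilon^{-2-o(1)}$\\
 & \textbf{VRST} (Theorem \ref{thm:sum}) & components & $\tO(n+d\epsilon^{-2})$\\ \hline
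\end{tabular}

\smallskip
{\footnotesize $^*$Obtained by using the cited sampler inside standard annealing. $^\dagger$Together with one value of $V$.}
\end{table}

\subsection{Main Contributions}

We propose the variance reduced shear transport (VRST) algorithm. Its outer loop moves a single particle from $\gamma$ to the target and records an importance weight. Its inner loop estimates the direction of motion from a noisy copy of the particle, and never sees the particle itself. Each move is therefore a volume-preserving shear, and the weight is exact without any Jacobian.

We show that VRST solves \eqref{eq:problem} with $\mO(G^2\epsilon^{-2}\log^4(G/\epsilon))$ stochastic subgradients and one function value. We also prove that $\Omega(G^2\epsilon^{-2}/\log(G/\epsilon))$ exact first-order queries are necessary in high dimension. For finite sums the complexity is thus $\widetilde\Theta(n+G^2\epsilon^{-2})$.

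We then derive the bounds in Table~\ref{tab} for volumes and for smooth finite sums. To our knowledge, these are the first subcubic bounds for Gaussian volume and for isotropic volume with a separation oracle. This oracle is stronger than the membership oracle of \citet{cv18}, although the two cost the same for an explicit polytope. We claim no improvement for membership queries or for rounding a general body.

The design and the analysis have parallels with the approach of \citet{xu} to gradient-free minimax optimization. They nest a strongly concave inner problem in a variance reduced outer loop, and replace unavailable derivatives by Gaussian smoothing estimators. They then bound two coupled errors, for tracking and for estimation, in accumulated form instead of keeping both small at each step. In our setting the unavailable derivative is a divergence, and the tracking error is a log-likelihood ratio. Our variance reduction telescopes over inner stepsizes, whereas theirs telescopes over iterates. The new ingredient is the noisy copy, which makes plain $L^2$ bounds on the estimation error sufficient for controlling the weight.

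\subsection{Related Work}

For \emph{smooth strongly log-concave integration}, nonasymptotic bounds were given by \citet{brosse} and \citet{ge}. The latter combined annealing with multilevel Monte Carlo and proved a lower bound of $d^{1-o(1)}\epsilon^{-2+o(1)}$. Our lower bound adapts their product construction. Recent samplers have subpolynomial dimension dependence \citep{openai,guo26}, but assume exact Lipschitz gradients. Sampling with stochastic queries was studied by \citet{gopi} and \citet{ccdr}.

\emph{Importance weights along a controlled path} go back to \citet{jarzynski}, \citet{neal} and \citet{escort}. Weights with auxiliary backward kernels are treated by \citet{smc}, and shears are the additive coupling layers of \citet{nice}. The flow that we track is the heat flow transport of \citet{km}. Estimating its velocity by an inner sampler appears in \citet{huang}, and \citet{guo25} use reverse diffusions to estimate normalizing constants.

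Our \emph{multilevel estimator} follows \citet{giles} and \citet{rg}. Its closest relative is due to \citet{asi}, who debias stochastic gradient descent to estimate gradients of Moreau envelopes. The random evaluation times in our inner loop are as in the randomized midpoint method \citep{sl}.

\subsection{Notations}

We write $\nm\cdot$ for the Euclidean norm and $B_d$ for the closed unit ball. The symbols $\tO$, $\widetilde\Omega$ and $\widetilde\Theta$ hide polylogarithmic factors. For an angle $\theta\in[0,\pi/2]$ we always put $\rho=\sin\theta$ and $\sigma=\cos\theta$. The target distribution is $p=e^{-V}\gamma/Z$.

\section{Preliminaries}

This section describes the estimator behind the importance weight and states our assumptions.

\subsection{Zeroth-order Divergence Estimator}\label{sec:est}

Moving a particle along a vector field changes its log-density at a rate given by the divergence of the field. A field $D$ built from subgradients need not be differentiable. Its Gaussian smoothing is differentiable, and for $\nu\sim\gamma$,
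\begin{equation}\label{eq:zo}
\operatorname{div}_x\E[D(x+r\nu)]=\E\big[\ip{\nu}{D(x+r\nu)}\big]/r.
\end{equation}
This is the trace of the usual zeroth-order gradient estimator \citep{ns}. Smoothing with a large radius $r$ would normally bias the field. We avoid that bias by taking $\nu$ from the noise that the inner loop needs anyway.

Let $(O_t)_{t\in\R}$ be the stationary Ornstein--Uhlenbeck (OU) process, that is, the centered Gaussian process with $\E[O_sO_t^\top]=e^{-|s-t|}I_d$. For an interval $I=[s,s+T]$ define
\begin{equation}\label{eq:bar}
\bar O_I=\frac1{T+2}\Big(O_s+O_{s+T}+\int_IO_t\,dt\Big).
\end{equation}
The vector $\bar O_I$ is independent of $(O_t-\bar O_I)_{t\in I}$ (Lemma~\ref{lem:ou}). Hence any function of the path $(\rho x+\sigma O_t)_{t\in I}$ depends on $x$ only through the noisy copy $\rho x+\sigma\bar O_I$.

\subsection{Technical Assumptions}

\begin{assumption}\label{ass:lip}
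The function $V:\R^d\to\R$ is convex and $G$-Lipschitz, with $G\ge1$.
\end{assumption}

\begin{assumption}\label{ass:oracle}
A query at $y$ returns $g(y;\xi)$, where $g$ is measurable and $\xi$ is a fresh independent sample. For all $y$ we have $\E\nm{g(y;\xi)}^2\le G^2$, and $\bar g(y)=\E[g(y;\xi)]$ is a $\delta$-subgradient:
\[
V(z)\ge V(y)+\ip{\bar g(y)}{z-y}-\delta\qquad\text{for all }z\in\R^d.
\]
\end{assumption}

The case $\delta=0$ is the usual stochastic subgradient oracle. We need $\delta>0$ only for volume computation. For a finite sum, a query returns the value and a subgradient of one component, so a value of $V$ costs $n$ queries.

\begin{definition}
A random variable $\hat Z$ is an $\epsilon$-estimate of $Z$ if $\Pb(|\log\hat Z-\log Z|\le\epsilon)\ge3/4$. Throughout, $0<\epsilon\le1/2$.
\end{definition}

\section{VRST: Variance Reduced Shear Transport}

Let $Y\sim p$ and $Y'\sim\gamma$ be independent, and let $p_\theta$ be the law of $X=\rho Y+\sigma Y'$. Then $p_0=\gamma$ and $p_{\pi/2}=p$. This family is carried by the velocity field $-\sigma h_\theta$, where
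\begin{equation}\label{eq:h}
h_\theta(x)=\sigma^{-2}\big(\rho x-\E[Y\mid X=x]\big).
\end{equation}
VRST (Algorithm~\ref{alg:outer}) follows this field with small random steps. It has three parts.

\begin{algorithm}[t]
\caption{VRST}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stepsize $\alpha>0$, integer $m\ge4$
\STATE \textbf{Initialization:} draw $x_0\sim\gamma$; set $x=x_0$ and $S=0$
\FOR{each point $\theta$ of a Poisson process of rate $1/\alpha$ on $(0,\pi/2)$, in increasing order}
\STATE draw a fresh OU path $O$; set $\bar O=\bar O_{[0,m]}$ and $W_t=\rho x+\sigma O_t$ for $t\in[0,m]$
\STATE draw $j\in\{1,2,\dots\}$ with probability $2^{-j}$
\IF{$j\le m$}
\STATE $D=2^j(a^{(j)}-a^{(j-1)})$, where $a^{(0)}=0$ and $a^{(i)}=\text{InnerAscent}(W,\sigma,i)$ for $i\ge1$
\ELSE
\STATE $D=0$
\ENDIF
\STATE $x\leftarrow x-\alpha\sigma D$
\STATE $S\leftarrow S+\frac{m+2}{4}\big(\nm{\bar O+\alpha\rho D}^2-\nm{\bar O}^2\big)$
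\ENDFOR
\STATE \textbf{Output:} $\hat Z=\exp\big(\frac12\nm{x_0}^2-\frac12\nm x^2-V(x)-S\big)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{InnerAscent$(W,\sigma,i)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\eta=2^{-i}$, $a_0=0$
\FOR{$k=0,1,\dots,m/\eta-1$}
\STATE draw $\tau_k$ uniformly from $[k\eta,(k+1)\eta]$
\STATE $a_{k+1}=(1-\eta)a_k+\eta\,g(W_{\tau_k}-\sigma^2a_k;\xi_k)$
\ENDFOR
\STATE \textbf{Output:} $a_{m/\eta}$
\end{algorithmic}
\end{algorithm}

(a) The inner loop (Algorithm~\ref{alg:inner}) is stochastic ascent on the moving strongly concave function $a\mapsto-\frac12\nm a^2-\sigma^{-2}V(W_t-\sigma^2a)$. As $\eta\to0$, the point $W_t-\sigma^2a$ becomes a Langevin diffusion for the law of $Y$ given $X=x$. The mean output is therefore close to $h_\theta(x)$.

(b) The outer loop runs two consecutive inner stepsizes on the same path $W$ and uses the difference of the outputs. The estimator $D$ has the same mean as the finest level $a^{(m)}$, which takes $m2^m$ queries. Its own expected cost is $\mO(m^2)$.

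(c) The variable $S$ accumulates the weight. Its increment has the leading term $\frac{m+2}2\alpha\rho\ip{\bar O}{D}$, which is the estimator \eqref{eq:zo} for the divergence of the mean of $\alpha\sigma D$.

The path $O$ is needed only at finitely many times. Since $(O_t,\int_0^tO_s\,ds)$ is a Gaussian Markov process, these values and $\bar O$ can be sampled exactly. The algorithm uses $\mO(d)$ arithmetic operations per query.

\section{Convergence Analysis of VRST}

We state the results and then outline the proof of the upper bound. Complete proofs are in the supplementary materials.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:lip} and \ref{ass:oracle} hold. There are choices $m=\Theta(\log(G/\epsilon))$ and $\alpha=\Theta(\epsilon^2/(mG)^2)$ such that, if $\delta\le\frac12G^24^{-m}$, the output of Algorithm~\ref{alg:outer} satisfies
\[
\E[\hat Z]=Z\qquad\text{and}\qquad\Pb\big(|\log\hat Z-\log Z|>\epsilon\big)\le1/16.
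\]
The algorithm evaluates $V$ once, and its expected number of subgradient queries is
\[
\mO\big(G^2\epsilon^{-2}\log^4(G/\epsilon)\big).
\]
\end{theorem}

The next result shows that no dimension-free bound can be better by more than logarithmic factors.

\begin{theorem}\label{thm:lower}
There are constants $c,C,\epsilon_0>0$ such that the following holds for $G\ge1$, $\epsilon\le\epsilon_0$ and $d\ge CG^6\epsilon^{-2}$. Suppose a randomized algorithm returns an $\epsilon$-estimate of $Z$ for every convex $G$-Lipschitz $V$ and every oracle giving exact values and subgradients of $V$. Then on some instance its expected number of queries is at least $cG^2\epsilon^{-2}/\log(G/\epsilon)$. For finite sums, $n/2$ queries are also necessary.
\end{theorem}

The single function value in Theorem~\ref{thm:main} cannot be dropped, even if $V(0)=0$ is known. Take $d=1$, $V(y)=sy$ and $g\sim N(s,G^2/2)$, with $s\in\{G/2,\,G/2+5\epsilon/G\}$ and $\epsilon\le1/25$. The two values of $\log Z=s^2/2$ differ by more than $2\epsilon$, while each query contributes only $25\epsilon^2/G^4$ to the KL divergence. So $\Omega(G^4\epsilon^{-2})$ noisy subgradients are needed when no value is available.

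We turn to convex sets. A separation oracle for a closed convex set $K$ is a fixed measurable map. Given $y$, it either confirms that $y\in K$, or returns $c\ne0$ with $\ip cz\le\ip cy$ for all $z\in K$.

\begin{theorem}\label{thm:volume}
Let $K\subseteq\R^d$, $d\ge2$, be a closed convex set given by a separation oracle.
\begin{enumerate}
\item[(i)] If $rB_d\subseteq K$ for a known $r\in(0,1]$, then an $\epsilon$-estimate of $\gamma(K)$ can be computed with $\tO(d^2r^{-2}\epsilon^{-2})$ expected queries.
\item[(ii)] Suppose $K$ is a convex body with $B_d\subseteq K$, whose uniform distribution satisfies $\E[yy^\top]\preceq C_0I_d$ for a known constant $C_0$. Then an $\epsilon$-estimate of $\operatorname{vol}(K)$ can be computed with $\tO(d^{5/2}\epsilon^{-2})$ expected queries.
\end{enumerate}
\end{theorem}

Part (ii) covers isotropic bodies, since they contain the unit ball \citep{kls}. Our last result treats smooth finite sums. As in \citet{ge}, the minimizer is assumed to be known.

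\begin{theorem}\label{thm:sum}
Let $f=\frac1n\sum_{i=1}^nF_i$ be $\mu$-strongly convex with a known minimizer. Suppose that
$\frac1n\sum_i\nm{\nabla F_i(y)-\nabla F_i(z)}^2\le\ell^2\nm{y-z}^2$ for all $y,z$, and let $\kappa=\ell/\mu$. Then an $\epsilon$-estimate of $\int e^{-f(y)}dy$ can be computed with $2n+\tO(\kappa^2d\epsilon^{-2})$ expected component queries.
\end{theorem}

This setting includes Bayesian linear regression, the example of \citet{zhang}. For constant $\kappa$, the second term matches the lower bound of \citet{ge} up to its $o(1)$ exponents, although that bound allows gradients of the full sum at unit cost.

\subsection{Outline of Technical Proof}

Let $x_\theta$ and $S_\theta$ be the right-continuous values of $x$ and $S$ at angle $\theta$. Define
\begin{equation}\label{eq:R}
\Psi_\theta(x)=\tfrac12\nm x^2-\log\E_{z\sim\gamma}\big[e^{-V(\rho x+\sigma z)}\big],\qquad
R_\theta=\Psi_\theta(x_\theta)-\Psi_0(x_0)+S_\theta.
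\end{equation}
We have $p_\theta\propto e^{-\Psi_\theta}$. The \textbf{tracking error} $R_\theta$ measures how well the particle follows $p_\theta$, and $\hat Z=Ze^{-R_{\pi/2}}$. The \textbf{estimation error} is the distance between an inner output and the solution of the continuous inner dynamics. The estimation error drives $R_\theta$. In turn, its effect on $R_\theta$ can be bounded only while $R_\theta$ is small.

\begin{proof}[\bf Proof Sketch of Theorem~\ref{thm:main}]
There are three steps.

\noindent\textbf{Step 1:} We bound the accumulated estimation error. By monotonicity of subgradients, level $i$ has mean squared error $\mO(2^{-i}G^2)$. This gives $\int\E\nm D^2d\theta=\mO(mG^2)$.

\noindent\textbf{Step 2:} We bound the effect of a step on the tracking error. To first order, a step changes $R_\theta$ by $-\alpha\ip{\bar N}D$, where $\bar N=\sigma\nabla\Psi_\theta(x)-\frac{m+2}2\rho\bar O$. The vector $\bar N$ may have length of order $\sqrt{md}$. However, when $x\sim p_\theta$, it is a conditional expectation of a Gaussian vector that is independent of everything the inner loop sees. Hence $\E\ip{\bar N}D^2\le m\E\nm D^2$, with no factor of $d$. The same fact shows that the mean of these changes nearly cancels $\partial_\theta\Psi_\theta$.

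\noindent\textbf{Step 3:} We decouple the two errors. On the event $R_\theta\le1$, the law of $x_\theta$ is dominated by $e\,p_\theta$, so Step 2 applies. Summing over the run gives $\sup_\theta|R_\theta|=\mO(mG\sqrt\alpha+\sqrt m\,G2^{-m/2})$ with probability at least $15/16$. This is at most $\epsilon$, so the threshold $1$ is never reached.
\end{proof}

\section{Conclusion}

We have shown that the dimension-free query complexity of integrating $e^{-V}$ against a Gaussian, for convex $G$-Lipschitz $V$, is $\widetilde\Theta(G^2\epsilon^{-2})$. The rate is attained with noisy subgradients and one function value. It yields subcubic algorithms for Gaussian volume and isotropic volume with a separation oracle, and a mini-batch estimator of marginal likelihoods. Our results are theoretical and the constants are not optimized. It remains open whether the two volume bounds are tight, and whether rounding can be accelerated in a similar way.

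\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Technical Lemmas}\label{app:tech}

In Appendices \ref{app:tech} and \ref{app:main} we first assume that $V$ is smooth and has a Lipschitz gradient. No bound depends on this extra regularity, and we remove it at the end of Appendix~\ref{app:main}. Unless stated otherwise, $0<\theta<\pi/2$. The variables $Y\sim p$, $Y'\sim\gamma$ and the OU process $O$ are independent, and $X=\rho Y+\sigma Y'$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:ou}
Let $I$ have length $T$. Then $\operatorname{Cov}(\bar O_I)=\operatorname{Cov}(O_t,\bar O_I)=\frac2{T+2}I_d$ for all $t\in I$. In particular, $\bar O_I$ is independent of $(O_t-\bar O_I)_{t\in I}$.
\end{lemma}
\begin{proof}
Take $I=[0,T]$ and consider one coordinate. By \eqref{eq:bar},
\[
(T+2)\operatorname{Cov}(O_t,\bar O_I)=e^{-t}+e^{-(T-t)}+\int_0^Te^{-|s-t|}ds=2.
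\]
Since $\bar O_I$ is an average of the $O_t$ with total weight one, its variance is also $2/(T+2)$. Uncorrelated jointly Gaussian variables are independent.
\end{proof}

\begin{lemma}\label{lem:path}
The following statements hold.
\begin{enumerate}
\item[(i)] For $\theta\in[0,\pi/2]$, the density of $X$ is $p_\theta=(2\pi)^{-d/2}Z^{-1}e^{-\Psi_\theta}$. For $\theta<\pi/2$, the density of $Y$ given $X=x$ is proportional to $\exp(-V(y)-\nm{y-\rho x}^2/(2\sigma^2))$.
\item[(ii)] We have $\sigma\nabla\Psi_\theta(x)=\E[Y'\mid X=x]$ and $0\preceq\nabla^2\Psi_\theta\preceq\sigma^{-2}I_d$.
\item[(iii)] The map $\theta\mapsto\Psi_\theta(x)$ is $C^1$ on $[0,\pi/2]$, and $\partial_\theta\Psi_\theta\in L^2(p_\theta)$. For all $\psi\in C_c^\infty(\R^d)$,
\[
\E[\psi(X)\,\partial_\theta\Psi_\theta(X)]=\sigma\E\ip{\nabla\psi(X)}{h_\theta(X)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $X'=\sigma Y-\rho Y'$. The map $(Y,Y')\mapsto(X,X')$ is orthogonal, with $Y=\rho X+\sigma X'$ and $Y'=\sigma X-\rho X'$. So $(X,X')$ has density $Z^{-1}e^{-V(\rho x+\sigma x')}$ with respect to $\gamma\otimes\gamma$. This gives (i).

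The law $p_\theta$ is the convolution of the law of $\rho Y$ with $N(0,\sigma^2I_d)$. Differentiating the convolution gives the formula for $\nabla\Psi_\theta$, and also $\nabla^2\Psi_\theta=\sigma^{-2}(I_d-\operatorname{Cov}(Y'\mid X=x))$. A convolution of log-concave laws is log-concave, so $\Psi_\theta$ is convex. This gives (ii).

For (iii), differentiating \eqref{eq:R} under the expectation gives $\partial_\theta\Psi_\theta(x)=\E[\ip{\nabla V(Y)}{Y'}\mid X=x]$. This is continuous in $\theta$ and has $L^2(p_\theta)$ norm at most $G$. Now compute $\frac d{d\theta}\E[\psi(X)]$ in two ways. From the density, it equals $-\E[\psi(X)\partial_\theta\Psi_\theta(X)]$. From $dX/d\theta=X'=(Y-\rho X)/\sigma$ and \eqref{eq:h}, it equals $-\sigma\E\ip{\nabla\psi(X)}{h_\theta(X)}$.
\end{proof}

The next lemma is the reason that the dimension does not appear in our bounds.

\begin{lemma}\label{lem:stein}
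Let $I$ have length $T\ge4$, and let $W_t=\rho X+\sigma O_t$. Let $U$ be a square-integrable $\R^d$-valued function of $(W_t)_{t\in I}$ and of a random element $\omega$ independent of $(Y,Y',O)$. Put $\bar N=\sigma\nabla\Psi_\theta(X)-\frac{T+2}2\rho\bar O_I$. Then, for all $\psi\in C_c^\infty(\R^d)$,
\[
\E\ip{\bar N}U^2\le T\,\E\nm U^2,\qquad \E[\psi(X)\ip{\bar N}U]=\sigma\E\ip{\nabla\psi(X)}U.
\]
Consequently, $|\sigma\E\ip{\nabla\psi(X)}U|\le\nm\psi_{L^2(p_\theta)}(T\,\E\nm U^2)^{1/2}$.
\end{lemma}
\begin{proof}
Let $N=Y'-\frac{T+2}2\rho\bar O_I$. By Lemma~\ref{lem:path}(ii), $\bar N=\E[N\mid X,O,\omega]$. By Lemma~\ref{lem:ou}, $N$ is centered Gaussian with covariance $qI_d$, where $q=1+\rho^2(T+2)/2\le T$. Moreover, $W_t=\rho^2Y+\sigma(\rho Y'+O_t)$, and for $t\in I$,
\[
\operatorname{Cov}(N,\rho Y'+O_t)=\Big(\rho-\frac{T+2}2\,\rho\,\frac2{T+2}\Big)I_d=0.
\]
Also $\operatorname{Cov}(N,Y'-N/q)=0$. Hence $N$ is independent of the tuple $(Y,(W_t)_{t\in I},Y'-N/q,\omega)$. It is therefore independent of $(U,X^\perp)$, where $X^\perp=X-\sigma N/q$.

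The vector $U$ is a function of $(X,O,\omega)$. So Jensen's inequality gives
\[
\E\ip{\bar N}U^2\le\E\ip NU^2=q\,\E\nm U^2.
\]
Gaussian integration by parts in $N$, with $(U,X^\perp)$ fixed, gives
\[
\E[\psi(X)\ip{\bar N}U]=\E[\psi(X^\perp+\sigma N/q)\ip NU]=\sigma\E\ip{\nabla\psi(X)}U.
\]
The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Useful Properties of the Inner Loop}

Fix $x$ and let $W_t=\rho x+\sigma O_t$ for all $t\le m$. The continuous counterpart of Algorithm~\ref{alg:inner} is
\begin{equation}\label{eq:ode}
\dot b_t=-b_t+\nabla V(W_t-\sigma^2b_t).
\end{equation}
Let $b^{[T]}$ be the value at time $m$ of the solution started from $0$ at time $m-T$. It is a function of $(W_t)_{t\in[m-T,m]}$. Every solution started from $0$ satisfies $\nm{b_t}\le G$ and $\nm{\dot b_t}\le2G$.

\begin{lemma}\label{lem:horizon}
We have $\nm{b^{[T+1]}-b^{[T]}}\le Ge^{-T}$, and $\E[b^{[T]}]\to h_\theta(x)$ as $T\to\infty$.
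\end{lemma}
\begin{proof}
Since $\nabla V$ is monotone, two solutions of \eqref{eq:ode} satisfy $\frac d{dt}\nm{b_t-b_t'}^2\le-2\nm{b_t-b_t'}^2$. The two solutions in the first claim are at distance at most $G$ at time $m-T$, which proves that claim.

Write $dO_t=-O_t\,dt+\sqrt2\,d\mathcal B_t$ for a Brownian motion $\mathcal B$. Then $y_t=W_t-\sigma^2b_t$ solves
\[
dy_t=-(y_t-\rho x)\,dt-\sigma^2\nabla V(y_t)\,dt+\sqrt2\,\sigma\,d\mathcal B_t,
\]
with initial law $N(\rho x,\sigma^2I_d)$. By Lemma~\ref{lem:path}(i), the law of $Y$ given $X=x$ is invariant for this Langevin equation. The distance to a stationary solution driven by the same $\mathcal B$ shrinks by a factor $e^{-T}$ in time $T$. So $\E[y_m]=\rho x-\sigma^2\E[b^{[T]}]$ tends to $\E[Y\mid X=x]$. Now use \eqref{eq:h}.
\end{proof}

\begin{lemma}\label{lem:inner}
For $0\le i\le m$ and every continuous path $W$,
\[
\E\big[\nm{a^{(i)}-b^{[m]}}^2\mid W\big]\le E_i(\theta):=16\cdot2^{-i}G^2+\min\{4G^2,\delta/\sigma^2\}.
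\]
If $\delta\le G^24^{-m}$, then $\int_0^{\pi/2}E_i(\theta)\,d\theta\le10\pi\,2^{-i}G^2$.
\end{lemma}
\begin{proof}
The first bound is clear for $i=0$. Let $i\ge1$, so that $\eta\le1/2$, and condition on $W$. Let $b_t$ solve \eqref{eq:ode} with $b_0=0$, and put $e_k=a_k-b_{k\eta}$. By convexity of the squared norm, $\E\nm{a_k}^2\le G^2$. Hence
\[
\E\nm{e_k}^2\le4G^2,\qquad\E\nm{e_{k+1}-e_k}^2\le16\eta^2G^2.
\]
For $t\in[k\eta,(k+1)\eta]$, define
\[
c_t=b_t-b_{k\eta},\qquad q_t=\bar g(W_t-\sigma^2a_k)-\nabla V(W_t-\sigma^2b_t).
\]
Then $\nm{c_t}\le2\eta G$, $\nm{q_t}\le2G$ and $a_k-b_t=e_k-c_t$. Averaging over $\tau_k$ and $\xi_k$ gives
\[
\E[e_{k+1}-e_k\mid a_k]=\int_{k\eta}^{(k+1)\eta}(-e_k+c_t+q_t)\,dt.
\]
Adding the $\delta$-subgradient inequality at $W_t-\sigma^2a_k$ to the gradient inequality at $W_t-\sigma^2b_t$ yields $\ip{e_k-c_t}{q_t}\le\delta/\sigma^2$. Therefore
\begin{align*}
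\E\ip{e_k}{-e_k+c_t+q_t}&=-\E\nm{e_k}^2+\E\ip{e_k}{c_t}+\E\ip{c_t}{q_t}+\E\ip{e_k-c_t}{q_t}\\
&\le-\E\nm{e_k}^2+8\eta G^2+\delta/\sigma^2.
\end{align*}
Expanding $\nm{e_{k+1}}^2$, we obtain
\[
\E\nm{e_{k+1}}^2\le(1-2\eta)\E\nm{e_k}^2+2\eta\big(16\eta G^2+\delta/\sigma^2\big).
\]
Since $e_0=0$, induction gives $\E\nm{e_k}^2\le16\eta G^2+\delta/\sigma^2$. Together with $\E\nm{e_k}^2\le4G^2$, this proves the first bound.

For the second bound, put $u=\pi/2-\theta$, so that $\sigma\ge2u/\pi$. Then
\[
\int_0^\infty\min\Big\{4G^2,\frac{\pi^2\delta}{4u^2}\Big\}du=2\pi G\sqrt\delta\le2\pi\,2^{-i}G^2.
\]
The other term of $E_i$ contributes $8\pi\,2^{-i}G^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Supporting Lemmas}

We first show that $e^{-R_\theta}$ is an exact importance weight. This lemma does not use smoothness of $V$.

\begin{lemma}\label{lem:weight}
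For every $\theta\in[0,\pi/2]$ and every measurable $\phi\ge0$,
\begin{equation}\label{eq:weight}
\E[e^{-R_\theta}\phi(x_\theta)]=\int\phi\,dp_\theta.
\end{equation}
In particular, $\E[\mathbf 1\{R_\theta\le1\}\phi(x_\theta)]\le e\int\phi\,dp_\theta$. Moreover, $\hat Z=Ze^{-R_{\pi/2}}$ and $\E[\hat Z]=Z$.
\end{lemma}
\begin{proof}
Condition on the Poisson points. The identity holds at $\theta=0$. On an interval $(\theta,\theta']$ without points, $x$ is constant and the weight is multiplied by $p_{\theta'}(x)/p_\theta(x)$. This preserves \eqref{eq:weight}.

Consider a step from $x$ at angle $\theta$. Put $w=\rho x+\sigma\bar O$. By Lemma~\ref{lem:ou}, $w$ has the Gaussian density
\[
k(w\mid x)\propto\exp\Big(-\frac{m+2}{4\sigma^2}\nm{w-\rho x}^2\Big).
\]
Let $\zeta$ consist of $(O_t-\bar O)_{t\in[0,m]}$, the level $j$, and the randomness of the inner loops. Then $\zeta$ is independent of $w$ and of the past. Since $W_t=w+\sigma(O_t-\bar O)$, we have $D=D(w,\zeta)$.

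The new point is $x'=x-\alpha\sigma D(w,\zeta)$, and $w-\rho x'=\sigma(\bar O+\alpha\rho D)$. So the step multiplies $e^{-R}$ by
\[
\frac{p_\theta(x')\,k(w\mid x')}{p_\theta(x)\,k(w\mid x)}.
\]
If \eqref{eq:weight} holds just before the step, its left-hand side just after the step is
\[
\E_\zeta\iint p_\theta(x')\,k(w\mid x')\,\phi(x')\,dx\,dw.
\]
For fixed $(w,\zeta)$, the map $x\mapsto x'$ is a translation. Changing variables and then integrating over $w$ gives $\int\phi\,dp_\theta$.

Finally, $\Psi_0(x)=\frac12\nm x^2-\log Z$ and $\Psi_{\pi/2}(x)=\frac12\nm x^2+V(x)$. Hence $\hat Z=Ze^{-R_{\pi/2}}$, and taking $\phi=1$ gives $\E[\hat Z]=Z$.
\end{proof}

Write $\E_{\theta,x}$ for the expectation over one outer step taken from $x$ at angle $\theta$. Define
\begin{align*}
A&=\ip{\sigma\nabla\Psi_\theta(x)-\tfrac{m+2}2\rho\bar O}{D},\\
\beta_\theta(x)&=\partial_\theta\Psi_\theta(x)-\E_{\theta,x}[A],\\
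\Delta(\theta)&=\sum_{j=1}^m2^{j+1}\big(E_j(\theta)+E_{j-1}(\theta)\big).
\end{align*}

\begin{lemma}\label{lem:step}
An outer step changes $R$ by $-\alpha A+Q$, where $0\le Q\le\frac m2\alpha^2\nm D^2$. Furthermore,
\begin{align}
\E_{\theta,x}\nm D^2&\le\Delta(\theta)\quad\text{for every }x,\label{eq:D}\\
\int\E_{\theta,x}[A^2]\,p_\theta(dx)&\le m\Delta(\theta),\label{eq:A}\\
\nm{\beta_\theta}_{L^2(p_\theta)}&\le\sqrt m\,\big(E_m(\theta)^{1/2}+2Ge^{-m}\big).\label{eq:beta}
\end{align}
\end{lemma}
\begin{proof}
By the updates of $x$ and $S$,
\[
Q=\Psi_\theta(x-\alpha\sigma D)-\Psi_\theta(x)+\alpha\sigma\ip{\nabla\Psi_\theta(x)}D+\tfrac{m+2}4\alpha^2\rho^2\nm D^2.
\]
Lemma~\ref{lem:path}(ii) gives $0\le Q\le\frac{m+4}4\alpha^2\nm D^2$, and $m\ge4$.

Next, $\E_{\theta,x}\nm D^2=\sum_{j=1}^m2^j\,\E\nm{a^{(j)}-a^{(j-1)}}^2$. Comparing both outputs with $b^{[m]}$ by Lemma~\ref{lem:inner} gives \eqref{eq:D}. Lemma~\ref{lem:stein} with $U=D$ then gives \eqref{eq:A}. In particular, $\beta_\theta\in L^2(p_\theta)$.

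To prove \eqref{eq:beta}, take a step from $X\sim p_\theta$. We may regard all of $a^{(1)},\dots,a^{(m)}$ as generated before $j$ is drawn. The average of $D$ over $j$ then telescopes to $a^{(m)}$. For $\psi\in C_c^\infty(\R^d)$,
\begin{align*}
\E[\psi(X)\beta_\theta(X)]&\overset{(i)}=\sigma\E\ip{\nabla\psi(X)}{h_\theta(X)-a^{(m)}}\\
&\overset{(ii)}=\sigma\E\ip{\nabla\psi(X)}{b^{[m]}-a^{(m)}}+\sum_{T=m}^\infty\sigma\E\ip{\nabla\psi(X)}{b^{[T+1]}-b^{[T]}}\\
&\overset{(iii)}\le\nm\psi_{L^2(p_\theta)}\Big(\sqrt{mE_m(\theta)}+G\sum_{T=m}^\infty\sqrt{T+1}\,e^{-T}\Big).
\end{align*}
Here $(i)$ uses Lemmas \ref{lem:path}(iii) and \ref{lem:stein}. Step $(ii)$ uses Lemma~\ref{lem:horizon} and bounded convergence. Step $(iii)$ applies Lemma~\ref{lem:stein} on the intervals $[0,m]$ and $[m-T-1,m]$, with the bounds of Lemmas \ref{lem:horizon} and \ref{lem:inner}.

For $m\ge4$, consecutive terms of the last series have ratio at most $\sqrt{6/5}/e$, so its sum is at most $2\sqrt m\,e^{-m}$. Since $C_c^\infty(\R^d)$ is dense in $L^2(p_\theta)$, \eqref{eq:beta} follows.
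\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove the theorem with explicit parameters.

\begin{theorem}[Theorem~\ref{thm:main} with explicit parameters]
Let Assumptions \ref{ass:lip} and \ref{ass:oracle} hold. Let $m\ge4$ be the smallest integer with $2^m\ge10^7mG^2/\epsilon^2$, and let
\[
\alpha=\frac{\epsilon^2}{2\cdot10^5\,m^2G^2},\qquad\delta\le\tfrac12G^24^{-m}.
\]
Then $\E[\hat Z]=Z$ and $\Pb(|\log\hat Z-\log Z|>\epsilon)\le1/16$. The expected number of subgradient queries is at most $3\pi m^2/(4\alpha)$.
\end{theorem}
\begin{proof}
Unbiasedness is part of Lemma~\ref{lem:weight}. There are $\pi/(2\alpha)$ outer steps in expectation. Each has expected cost at most $\sum_{j=1}^m2^{-j}(m2^j+m2^{j-1})=3m^2/2$, which gives the query bound.

For the accuracy, suppose first that $V$ is smooth with a Lipschitz gradient and that $\delta\le G^24^{-m}$.

\medskip
\noindent\emph{\textbf{Step 1.} We bound the accumulated estimation errors.}

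By Lemma~\ref{lem:inner},
\begin{equation}\label{eq:acc1}
\int_0^{\pi/2}\Delta(\theta)\,d\theta\le\sum_{j=1}^m2^{j+1}\cdot30\pi\,2^{-j}G^2=60\pi mG^2.
\end{equation}
By \eqref{eq:beta}, Lemma~\ref{lem:inner} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:acc2}
\int_0^{\pi/2}\nm{\beta_\theta}_{L^2(p_\theta)}\,d\theta\le\pi\sqrt m\,G\big(\sqrt5\,2^{-m/2}+e^{-m}\big)\le\pi(\sqrt5+1)\sqrt m\,G\,2^{-m/2}.
\end{equation}

\noindent\emph{\textbf{Step 2.} We bound the tracking error accumulated while $R\le1$.}

Let $\chi_\theta=\mathbf 1\{R_{\theta-}\le1\}$, which is predictable. For a Poisson point $u$, let $A_u$ and $Q_u$ be the quantities of Lemma~\ref{lem:step} for that step. With sums running over Poisson points, define
\begin{align*}
M_\theta&=-\alpha\sum_{u\le\theta}\chi_uA_u+\int_0^\theta\chi_u\,\E_{u,x_u}[A]\,du,\\
\widetilde R_\theta&=M_\theta+\sum_{u\le\theta}\chi_uQ_u+\int_0^\theta\chi_u\,\beta_u(x_u)\,du.
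\end{align*}
Between Poisson points, $dR_\theta=\partial_\theta\Psi_\theta(x_\theta)\,d\theta$. So Lemma~\ref{lem:step} shows that $\widetilde R_\theta=\int_0^\theta\chi_u\,dR_u$.

The points have rate $1/\alpha$, so $M$ is a compensated Poisson integral. For each fixed $\theta$ there is almost surely no point at $\theta$, so Lemma~\ref{lem:weight} applies with $\chi_\theta$ in place of $\mathbf 1\{R_\theta\le1\}$. By the isometry for such integrals, \eqref{eq:A} and \eqref{eq:acc1}, $M$ is a square-integrable martingale with
\[
\E[M_{\pi/2}^2]=\alpha\int_0^{\pi/2}\E\big[\chi_\theta\,\E_{\theta,x_\theta}[A^2]\big]d\theta\le e\,\alpha m\int_0^{\pi/2}\Delta(\theta)\,d\theta\le513\,\alpha m^2G^2.
\]
By \eqref{eq:D} and \eqref{eq:acc1},
\[
\E\sum_uQ_u\le\frac{\alpha m}2\int_0^{\pi/2}\Delta(\theta)\,d\theta\le95\,\alpha m^2G^2.
\]
By Lemma~\ref{lem:weight} and \eqref{eq:acc2},
\[
\E\int_0^{\pi/2}\chi_\theta\,|\beta_\theta(x_\theta)|\,d\theta\le e\int_0^{\pi/2}\nm{\beta_\theta}_{L^2(p_\theta)}\,d\theta\le28\sqrt m\,G\,2^{-m/2}.
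\]
Apply Doob's inequality to $M$ and Markov's inequality to the other two terms, each at level $\epsilon/3$. This yields
\begin{equation}\label{eq:sup}
\Pb\Big(\sup_\theta|\widetilde R_\theta|>\epsilon\Big)\le\frac{9\cdot513}{2\cdot10^5}+\frac{3\cdot95\,\epsilon}{2\cdot10^5}+\frac{84}{\sqrt{10^7}}<\frac1{16}.
\end{equation}

\noindent\emph{\textbf{Step 3.} We remove the restriction $R\le1$ and the smoothness assumption.}

Suppose that $\sup_\theta|\widetilde R_\theta|\le\epsilon$ and that $R$ exceeds $1$ somewhere. Let $\theta^*=\inf\{\theta:R_\theta>1\}$. Then $\chi=1$ on $[0,\theta^*]$, so $R_{\theta^*}=\widetilde R_{\theta^*}\le\epsilon$. But right-continuity gives $R_{\theta^*}\ge1$, a contradiction. So $R=\widetilde R$ whenever $\sup_\theta|\widetilde R_\theta|\le\epsilon$. Since $\log\hat Z-\log Z=-R_{\pi/2}$, \eqref{eq:sup} proves the claim for smooth $V$.

For general $V$, let $V_s(y)=\E_{\nu\sim\gamma}[V(y+s\nu)]$. This function is convex, $G$-Lipschitz and smooth, and has a Lipschitz gradient. It satisfies $V\le V_s\le V+sG\sqrt d$. Hence the given oracle satisfies Assumption~\ref{ass:oracle} for $V_s$ with slack $\delta+sG\sqrt d$, which is at most $G^24^{-m}$ for small $s$.

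The trajectory of the algorithm depends only on the oracle. Replacing $V$ by $V_s$ in $\hat Z$ and $Z$ changes $\log\hat Z-\log Z$ by at most $2sG\sqrt d$. So $\Pb(|\log\hat Z-\log Z|>\epsilon+2sG\sqrt d)\le1/16$ for all small $s>0$. Letting $s\to0$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\textbf{The instances.} Let $k=\lfloor G^2\rfloor$ and $M=\lceil(400k/\epsilon)^2\rceil$. We use $k$ blocks of $M$ coordinates and ignore any remaining coordinates. Let $\Phi$ be the standard normal distribution function, and define $\lambda$ by $1-\Phi(\lambda)=1/M$. Then $1\le\lambda\le\sqrt{2\log M}$. For sets $J_1,\dots,J_k\subseteq\{1,\dots,M\}$, put
\[
V(y)=\sum_{b=1}^k\max\Big\{0,\ \max_{i\in J_b}(y_{b,i}-\lambda)\Big\}.
\]
This function is convex and $\sqrt k$-Lipschitz. Since $e^{-v}=\int_v^\infty e^{-u}du$, we have
\[
Z=\prod_{b=1}^kz(|J_b|),\qquad z(s)=\int_0^\infty e^{-u}\,\Phi(\lambda+u)^s\,du.
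\]

Let $s\in[0,M]$ be real and let $u\ge0$. Then $\Phi(\lambda+u)^s\in[1/4,1]$, and $-\log\Phi(\lambda+u)$ lies between $1-\Phi(\lambda+u)$ and $2/M$. The standard Gaussian tail bounds give $1-\Phi(\lambda+u)=\Omega(1/M)$ for $u\le1/\lambda$. Differentiating $z$, we obtain a universal $c_1>0$ with
\begin{equation}\label{eq:slope}
\frac{c_1}{M\lambda}\le-(\log z)'(s)\le\frac8M.
\end{equation}

Let $\tau=5\epsilon\lambda/(2c_1k)$, which is at most $1/4$ if $\epsilon_0$ is small enough. Under hypothesis $H_\pm$, put each index in each $J_b$ independently with probability $\frac12\pm\tau$. Let $L_\pm=k\log z((\frac12\pm\tau)M)$. By \eqref{eq:slope},
\[
L_--L_+\ge5\epsilon,\qquad\E_\pm|\log Z-L_\pm|\le k\cdot\frac8M\cdot\frac{\sqrt M}2\le\frac\epsilon{100}.
\]
So an $\epsilon$-estimate identifies the hypothesis with probability at least $0.74$ under each of $H_+$ and $H_-$. By Pinsker's inequality, the KL divergence between the two laws of the output is at least $2(0.48)^2>0.4$.

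\medskip
\noindent\textbf{Information per query.} The oracle answers a query $y$ as follows. In each block, it sorts the coordinates in decreasing order, breaking ties by index. It reads their membership bits in this order until it finds an element of $J_b$ or exhausts the block. These bits determine $V(y)$ and a subgradient.

Each bit not read before equals one with probability at least $1/4$. So a query reads at most $4k$ new bits in conditional expectation. Each new bit contributes
\[
2\tau\log\frac{1+2\tau}{1-2\tau}\le16\tau^2
\]
to the KL divergence. If the expected number of queries is at most $\mathcal Q$ on every instance, the chain rule and data processing give $64k\tau^2\mathcal Q\ge0.4$. Therefore
\[
\mathcal Q=\Omega\Big(\frac k{\epsilon^2\lambda^2}\Big)=\Omega\Big(\frac{G^2}{\epsilon^2\log(G/\epsilon)}\Big).
\]

\noindent\textbf{Finite sums.} The bound above applies with all components equal to $V$. For the bound $n/2$, compare the instance in which all components vanish with the instance in which one uniformly random component equals the constant $3\epsilon n$. The values of $\log Z$ differ by $3\epsilon$. The two executions agree until that component is queried, which has probability at most $\mathcal Q/n$. Hence $\mathcal Q\ge n/2$. \qed

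\section{Proof of Theorem~\ref{thm:volume}}

Theorem~\ref{thm:main} gives the integral of a penalized version of the indicator of $K$. We correct it with $\mO(\epsilon^{-2})$ samples. The sampler below is essentially that of \citet{gopi} and \citet{fan}. We include the argument because our function values are inexact.

\begin{lemma}\label{lem:sample}
Let Assumption~\ref{ass:lip} hold and let $\upsilon\in(0,1/2)$. One can sample from $p$ within total variation $\upsilon$ using $\mO(G^2\log^3(G/\upsilon))$ values of $V$, each accurate to within a fixed power of $\upsilon/G$.
\end{lemma}
\begin{proof}
Let $\Lambda=C\log(G/\upsilon)$ for a large constant $C$, and let $\eta=1/(4G^2\Lambda)$. A step of the proximal sampler from $y$ draws $y'\sim N(y,\eta I_d)$. It then draws the next point from $\tilde q\propto e^{-V}q$, where $q=N(\frac{y'}{1+\eta},\frac\eta{1+\eta}I_d)$.

For a $1$-strongly log-concave target, each step contracts the KL divergence to the target by the factor $(1+\eta)^{-2}$ \citep{ccsw}. Gaussian concentration gives $\KL(\gamma\|p)=\log\E_\gamma[e^{-(V-\E_\gamma V)}]\le G^2/2$. So $k=\mO(G^2\Lambda^2)$ exact steps from $\gamma$ reach total variation $\upsilon/2$.

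To sample from $\tilde q$, let $v=\E_qV$ and $\mathcal G=\{|V-v|\le1\}$. Under $q$, the variable $V-v$ is sub-Gaussian with variance proxy $\eta G^2$. Hence $q(\mathcal G^c)\le2e^{-2\Lambda}$. Since $\E_q[e^{-(V-v)}]\ge1$ and $\E_q[e^{-2(V-v)}]=\mO(1)$, the Cauchy--Schwarz inequality gives $\tilde q(\mathcal G^c)=\mO(e^{-\Lambda})$.

Draw $z_0\sim q$. Then repeatedly propose $z\sim q$ and accept it with probability $\min\{1,e^{V(z_0)-V(z)-2}\}$. When $z_0,z\in\mathcal G$, the truncation is inactive and the acceptance probability is at least $e^{-4}$. Hence, if we stop after $\mO(\Lambda)$ proposals, the output is within $\mO(e^{-\Lambda})$ of $\tilde q$ in total variation.

Errors of size $e^{-\Lambda}$ in the values change each acceptance probability by $\mO(e^{-\Lambda})$. The total error over all steps is $\mO(k\Lambda e^{-\Lambda})\le\upsilon/2$.
\end{proof}

\noindent\textbf{Part (i).} Let $\nm y_K=\inf\{t>0:y\in tK\}$ and
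\[
V(y)=2d\max\{0,\nm y_K-1\}.
\]
This function is convex and $G$-Lipschitz with $G=2d/r$. A change of variables gives $\gamma(tK)\le t^d\gamma(K)$ for $t\ge1$. So
\[
Z=\int_0^\infty e^{-u}\,\gamma\big((1+\tfrac u{2d})K\big)\,du\le\gamma(K)\int_0^\infty e^{-u/2}du=2\gamma(K).
\]
Thus $\gamma(K)=Z\,p(K)$ with $p(K)\ge1/2$.

We next implement the oracles for $V$. If $y\in K$, return the value $0$ and the subgradient $0$. Otherwise $1<\nm y_K\le\nm y/r$, and bisection finds $t\ge1$ with
\[
t<\nm y_K\le t+\delta/(2d).
\]
This takes $\mO(\log(2+d\nm y/(r\delta)))$ queries and determines $V(y)$ to within $\delta$. Let $c$ be the vector returned at $y/t\notin K$, and put $s=c/\ip c{y/t}$. The denominator is at least $r\nm c$ because $rB_d\subseteq K$. Hence $\nm s\le1/r$, $\ip sy=t$, and $\ip sz\le\nm z_K$ for all $z$. It follows that
\[
V(z)\ge2d(\ip sz-1)\ge V(y)-\delta+\ip{2ds}{z-y}.
\]
So $g(y)=2ds$ satisfies Assumption~\ref{ass:oracle}.

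We estimate $Z$ by Theorem~\ref{thm:main} with accuracy $\epsilon/3$. We estimate $p(K)$ by the fraction of $\mO(\epsilon^{-2})$ independent samples that lie in $K$, using Lemma~\ref{lem:sample} with $\upsilon$ a small multiple of $\epsilon^2$. The two parts make $\tO(G^2\epsilon^{-2})$ expected calls to the oracles for $V$. All required precisions, including that of the final value in Algorithm~\ref{alg:outer}, are inverse polynomial in $G/\epsilon$.

It remains to bound the cost of a call. Here $\nm g\le G$ always, so $\nm{a_k}\le G$ and $\nm D\le2^{m+1}G$. The number of steps and the norms of all Gaussian vectors drawn are polynomial in $G/\epsilon$ with probability at least $0.99$. On this event every query point has polynomially bounded norm, so each call takes $\mO(\log(G/\epsilon))$ separation queries. We abort otherwise. With suitable constants, the total failure probability is below $1/4$.

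\medskip
\noindent\textbf{Part (ii).} Let $\mathcal U$ be the uniform distribution on $K$. Put $R=\E_{\mathcal U}\nm y$ and $R_0=\sqrt{C_0d}\ge R$. We use two known facts. First, the Poincar\'e constant of a log-concave law is at most $\mO(\log d)$ times the operator norm of its covariance \citep{klartag}. Second, a Poincar\'e inequality with constant $C_P$ gives $1$-Lipschitz functions exponential concentration at scale $\mO(\sqrt{C_P})$ \citep{gm}. So there is a known $b=\mO(\sqrt{\log d})$, $b\ge1$, with
\begin{equation}\label{eq:conc}
\E_{\mathcal U}\exp\big(\big|\nm y-R\big|/b\big)\le2.
\end{equation}
Let $u=C\log(1/\epsilon)$ for a large constant $C$, and define
\[
\mathcal S=\big\{y:\big|\nm y-R\big|\le ub\big\},\qquad t=ub(2R_0+ub)=\tO(\sqrt d).
\]
Then $\mathcal U(\mathcal S^c)\le2e^{-u}$, and $\big|\nm y^2-R^2\big|\le t$ on $\mathcal S$.

Let $\mathcal N$ be the law $N(0,tI_d)$ conditioned on $K$, and let $H(y)=e^{\nm y^2/(2t)}$. Then
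\begin{equation}\label{eq:vol}
\operatorname{vol}(K)=(2\pi t)^{d/2}\,\gamma(K/\sqrt t)\,\E_{\mathcal N}[H].
\end{equation}
Part (i) with $r=t^{-1/2}$ estimates $\gamma(K/\sqrt t)$ using $\tO(d^{5/2}\epsilon^{-2})$ queries. Taking the median of a constant number of runs makes its failure probability small. We can also sample from $\mathcal N$ at expected cost $\tO(d^{5/2})$, within total variation a small multiple of $\epsilon^2$. To do so, apply Lemma~\ref{lem:sample} to the potential of $K/\sqrt t$, reject points outside this set, and rescale.

It remains to show that $\mO(\epsilon^{-2})$ samples estimate $\E_{\mathcal N}[H]$. We have $\E_{\mathcal U}[1/H]\ge\frac14e^{-R^2/(2t)}$, by restricting to $\mathcal S$. Since $R^2-\nm y^2\le2R\big|\nm y-R\big|$ and $R/t\le1/(2b)$,
\[
\frac{d\mathcal N}{d\mathcal U}(y)\le4\exp\Big(\frac{R^2-\nm y^2}{2t}\Big)\le4\exp\Big(\frac{\big|\nm y-R\big|}{2b}\Big).
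\]
By \eqref{eq:conc}, $\mathcal N(\mathcal S^c)\le8e^{-u/2}$. So, for large $C$, all $\mO(\epsilon^{-2})$ samples lie in $\mathcal S$ with probability at least $0.99$. In that case the empirical means of $H$ and $H\mathbf 1_{\mathcal S}$ coincide, and the algorithm does not need to know $\mathcal S$.

The variable $H\mathbf 1_{\mathcal S}$ has mean $\mathcal U(\mathcal S)\,\E_{\mathcal N}[H]$ under $\mathcal N$. Its relative variance is $\mO(1)$, because $H$ varies by a factor of at most $e$ on $\mathcal S$. Chebyshev's inequality and \eqref{eq:vol} complete the proof. \qed

\section{Proof of Theorem~\ref{thm:sum}}

After translating and rescaling, we may assume that the minimizer is $0$, that $\mu=1$ and that $\ell=\kappa$. Define
\[
H_i(y)=F_i(y)-F_i(0)-\ip{\nabla F_i(0)}y-\tfrac12\nm y^2,\qquad V_0=\frac1n\sum_{i=1}^nH_i.
\]
Then $V_0(y)=f(y)-f(0)-\frac12\nm y^2$ is convex and nonnegative, and $\nm{\nabla V_0(y)}\le\kappa\nm y$. Also,
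\[
\int e^{-f(y)}dy=(2\pi)^{d/2}e^{-f(0)}\int e^{-V_0}d\gamma.
\]
For a uniformly random index $i$, Minkowski's inequality gives
\begin{equation}\label{eq:H}
\big(\E\nm{\nabla H_i(y)}^2\big)^{1/2}\le2\kappa\nm y,\qquad\big(\E[H_i(y)^2]\big)^{1/2}\le\kappa\nm y^2.
\end{equation}

\noindent\textbf{A Lipschitz extension.} Let $R=\sqrt d+\sqrt{2\log(8/\epsilon)}$ and $t(y)=\max\{1,\nm y/R\}$. Put
\[
P(y,t)=tV_0(y/t)+\kappa R^2(t-1),\qquad V(y)=P(y,t(y)).
\]
The function $P$ is jointly convex, being a perspective function plus an affine term. For $t\ge t(y)$, the point $u=y/t$ has norm at most $R$, so
\[
\partial_tP(y,t)=V_0(u)-\ip{\nabla V_0(u)}u+\kappa R^2\ge0.
\]
Hence $V(y)=\min_{t\ge t(y)}P(y,t)$, which shows that $V$ is convex. Moreover, $V\ge0$, and $V=V_0$ on $RB_d$.

With $u=y/t(y)$, an unbiased subgradient of $V$ is
\[
g(y;i)=\nabla H_i(u)+\mathbf 1\{\nm y>R\}\big(H_i(u)-\ip{\nabla H_i(u)}u+\kappa R^2\big)\frac u{R^2}.
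\]
It takes two component queries, one at $u$ and one at $0$. By \eqref{eq:H}, $\E\nm{g(y;i)}^2\le(6\kappa R)^2$. So Assumptions \ref{ass:lip} and \ref{ass:oracle} hold with $G=6\kappa R$ and $\delta=0$.

\medskip
\noindent\textbf{The truncation error.} The probability measures proportional to $e^{-V}\gamma$ and $e^{-V_0}\gamma$ are both $1$-strongly log-concave with mode $0$. Integration by parts shows that each has second moment at most $d$. By Gaussian concentration for strongly log-concave measures, each puts mass at most $\epsilon/8$ outside $RB_d$. The two integrands agree on this ball, so the logarithms of their integrals differ by at most $\epsilon/4$.

We now apply Theorem~\ref{thm:main} to $V$ with accuracy $\epsilon/2$. The value $f(0)$ and the final value of $V$ take $2n$ component queries in total. The subgradients take $\tO(\kappa^2R^2\epsilon^{-2})=\tO(\kappa^2d\epsilon^{-2})$ queries in expectation. \qed

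\end{document}
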